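\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[equation]{Definition}
\newcommand{\R}{{\bf R}}
\newcommand{\Rn}{{\bf R}^n}
\newcommand{\M}{{\mathcal M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent{\em #1}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Conservative fields as limits of gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A semi-algebraic conservative field differs from the Clarke subdifferential only by normals to a stratification, but those normals are essentially arbitrary. We ask when they are limits of true gradients along a tame family of smooth approximations. If the family may use the exponential function, then a conservative field containing the Clarke subdifferential is such a limit exactly when its values are connected. This characterization fails in every o-minimal structure without the exponential, where one-dimensional values must be polygonal. In the plane, we find the exact semi-algebraic replacement.
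\end{abstract}

\section{Introduction}
Smoothing methods minimize a nonsmooth objective $f\colon\Rn\to\R$ by replacing it with smooth functions $f_t$ and driving the parameter $t$ to zero \cite{chen}. The first-order information that survives this process is the {\em gradient limit}
\begin{equation}\label{limit}
G(x)~=~\{\lim_r\nabla f_{t_r}(x_r) : x_r\to x,~t_r\downarrow0\}.
\end{equation}
Like the output of automatic differentiation, it can be surprising even when $f$ is zero. For example, let $C\subset\R^2$ be a circle through the origin, and let $\gamma\colon\R\to C$ be a continuously differentiable semi-algebraic surjection vanishing outside $[1,2]$. The functions
\[
f_t(x)~=~\Big\langle\gamma\Big(\frac{\log|x|}{\log t}\Big),x\Big\rangle
\]
vanish outside the annulus $t^2\le|x|\le t$. Differentiating the factor $\gamma$ contributes only $O(1/|\log t|)$ to their gradients, so
\begin{equation}\label{circle}
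G(x)=\begin{cases}\{0\}&(x\ne0)\\ C&(x=0).\end{cases}
\end{equation}

This operator is a {\em conservative field} in the sense of Bolte and Pauwels \cite{bp}: it obeys the chain rule along absolutely continuous curves. Lewis and Tian \cite{lt} showed that the semi-algebraic conservative fields for $f$ are precisely the closed, locally bounded, nonempty-valued semi-algebraic selections of sums $\partial f+\Phi$, where $\partial f$ is the Clarke subdifferential and $\Phi$ is the normal operator of a semi-algebraic Whitney stratification. They note that the same holds for other tame classes of functions. Their theorem leaves the normal components free. In (\ref{circle}), for instance, any compact semi-algebraic set containing zero could replace $C$. Which of these many fields consist of limits of true gradients?

One direction is known. Schechtman \cite{sch} proved that the gradient limit of a tame, uniformly Lipschitz family is conservative. (Tameness matters, as the family $t\sin(x/t)$ shows.) In the other direction, the Clarke subdifferential itself arises from Lasry--Lions regularization \cite{ll,benoist}. Without tameness, limits of gradients are studied in \cite{cr}, and very general connected sets occur as ranges or cluster sets of gradients \cite{bfkl,ddt}. Those constructions superpose infinitely many perturbations, whereas all members of a tame family must be given by one formula.

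Here we prove a converse to Schechtman's theorem, and find that it depends on the meaning of ``tame''. When the exponential function is available, the only obstruction for fields containing $\partial f$ is that gradient limits have connected values. When it is not, gradient limits are rigid: in particular, the semi-algebraic field (\ref{circle}) is not the limit of any semi-algebraic family. In the plane we determine this rigidity exactly. A semi-algebraic family can produce, in place of $C$, the first of the following two sets, but not the second:
\begin{equation}\label{horns}
\{(s,r):0\le s\le1,~s^2\le r\le2s^2\},\qquad
\{(s,r):0\le s\le1,~s^2\le r\le s^2+s^3\}.
\end{equation}
For semi-algebraic families in three or more variables, we obtain only necessary conditions.

\section{Characterizing gradient limits}
We fix an o-minimal structure on the real field, to which the word {\em definable} refers. The semi-algebraic sets form the smallest such structure. We freely use monotonicity, cell decomposition, dimension, definable choice and Hardt triviality \cite{vdd,vdm}. A {\em definable family} depends definably on finitely many real parameters. ``Smooth'' means $C^1$, the closed unit ball is $B$, and $T_\M(x)$ and $N_\M(x)$ are the tangent and normal spaces to a manifold $\M$.

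A definable family of sets $S_t$ always has a Painlev\'e--Kuratowski limit as $t\downarrow0$, because the distance from any point to $S_t$ is eventually monotone. For uniformly bounded nonempty compact sets, this is a Hausdorff limit.

Following \cite{bp}, a set-valued operator $G$ on $\Rn$ is a {\em conservative field} for a locally Lipschitz function $f$ if it has closed graph and nonempty values, is locally bounded, and every absolutely continuous curve $x(\cdot)$ satisfies, at almost all times, $(f\circ x)'=\ip{x'}{p}$ for all $p\in G(x)$. We need the structure theorem in the following form: if $f$ and $G$ are definable, then $\Rn$ has a finite partition into definable smooth manifolds $\M$ satisfying
\begin{equation}\label{normal}
G(x)-G(x)~\subset~N_\M(x)\qquad(x\in\M).
\end{equation}
See \cite[Theorem 4]{bp}, \cite[Theorem 2.2]{lt} and \cite[Proposition 3.6]{sch}.

\begin{defn}
A {\em smoothing} of $f\colon\Rn\to\R$ is a definable family of smooth functions $f_t\colon\Rn\to\R$, for $0<t<1$, such that on each bounded set, as $t\downarrow0$, the functions converge uniformly to $f$ and their gradients stay uniformly bounded. We then call the operator (\ref{limit}) a {\em gradient limit} for $f$.
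\end{defn}

\begin{prop}\label{necessary}
Every gradient limit for $f$ is a definable conservative field for $f$ with connected values.
\end{prop}

\begin{proof}
The operator is definable, closed, locally bounded and nonempty-valued. That such a limit is conservative is Schechtman's theorem \cite[Theorem 1.1 and Proposition 3.6]{sch}. We also have
\begin{equation}\label{double}
G(x)~=~\lim_{R\downarrow0}\,\lim_{t\downarrow0}\,\nabla f_t(x+RB)
\end{equation}
in the Hausdorff metric, since the inner limits are compact and decrease to $G(x)$. Hausdorff limits of compact connected sets are connected.
\end{proof}

The converse uses two tools. The first is the Lasry--Lions regularization of a bounded, uniformly continuous function $h$ on a Euclidean space:
\[
h^\eta(x)~=~\sup_a\inf_b\Big\{h(x+a+b)+\frac{|b|^2}{2\eta}-\frac{|a|^2}{\eta}\Big\}\qquad(\eta>0).
\]
This function is smooth, with bounded gradient \cite{ll}, and the formula preserves definable families. Restricting $a$ and $b$ to the ball of radius $r=\sqrt{2\eta(\sup h-\inf h)}$ does not change its value. Hence $h^\eta(x)$ lies between the extreme values of $h$ on $x+2rB$, and any inequality $h(\cdot+e)\le h(\cdot)+c$ valid on that ball implies $h^\eta(x+e)\le h^\eta(x)+c$. We deduce the following properties.
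\begin{itemize}
\item As $\eta\downarrow0$, we have $h^\eta\to h$ uniformly, and the support grows by at most $2r$.
\item If $h$ is independent of some variable, everywhere or wherever that variable is large, then so is $h^\eta$.
\item If $h$ is Lipschitz, then $\nabla h^\eta(x)$ lies in the closed convex hull of $\partial h(x+3rB)$.
\end{itemize}
We regularize vector-valued maps componentwise.

The second tool is definable choice. Given a definable conservative field $G$ for a definable function $f$, call a smooth function $u$ a {\em $t$-approximation} if
\[
|u(x)-f(x)|\le t,\quad
\dist\big((x,\nabla u(x)),\gph G\big)\le t,\quad
\dist\big((x,p),\gph\nabla u\big)\le t
\]
whenever $|x|\le1/t$ and $p\in G(x)$. If one definable family contains a $t$-approximation for each $t\in(0,1)$, then we can select it definably in $t$, so $G$ is a gradient limit for $f$. We may therefore use any fixed number of parameters, and choose them one after another.

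\begin{thm}[Gradient limits with the exponential]\label{main}
Suppose that the exponential function is definable. Let $f\colon\Rn\to\R$ be definable and locally Lipschitz, and let $G$ be a definable operator with $\partial f(x)\subset G(x)$ for all $x$. Then $G$ is a gradient limit for $f$ if and only if it is a conservative field for $f$ with connected values.
\end{thm}

\begin{proof}
Proposition \ref{necessary} gives one direction, so let $G$ be conservative with connected values. Compose $f$ with the projection onto $\tau^{-1}B$, and regularize, choosing $\eta$ definably in $\tau$ so that $3r\le\tau$. The result is a smoothing $h_\tau$ of $f$ whose gradient limit lies in $\partial f$, and hence in $G$. By monotonicity, there is a definable pointwise limit
\[
g(x)~=~\lim_{\tau\downarrow0}\nabla h_\tau(x)~\in~G(x).
\]
We will add the rest of $G$ by perturbing $h_\tau$ near the strata.

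\step{Step 1: a partition.}
After permuting coordinates, a smooth cell $\M$ of codimension $k$ is the graph of a smooth map $\phi\colon U\to\R^k$ on an open set $U\subset\R^{n-k}$. At the point $\bar x=(z,\phi(z))$, the map $J(z)q=(-D\phi(z)^Tq,q)$ is an isomorphism from $\R^k$ to $N_\M(\bar x)$. When $\M$ satisfies (\ref{normal}), we can write
\[
G(\bar x)~=~g(\bar x)+J(z)Z(z),
\]
where $Z(z)\subset\R^k$ is compact and connected, and contains zero. We claim that $\Rn$ has a finite partition into such cells with two further properties.
\begin{enumerate}
\item[(a)] $\nabla h_\tau\to g$ uniformly on compact subsets of $\M$.
\item[(b)] If $k\ge1$, there are finitely many pairs of continuous definable maps
\[
P\colon U\times(-1,1)^k\to\R^k,\qquad\gamma\colon U\times[0,1]\to\R^k
\]
such that $Z(z)$ is the union of the ranges of the maps $P(z,\cdot)$, each component $P_i(z,s)$ depends only on $z,s_1,\ldots,s_i$, and $\gamma(z,\cdot)$ is a path in $Z(z)$ from $0$ to $P(z,0)$.
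\end{enumerate}
Submanifolds inherit (\ref{normal}). By induction on dimension, it therefore suffices to obtain (a) and (b) on finitely many disjoint relatively open subcells of $\M$ whose complement in $\M$ has smaller dimension.

For (a), consider the definable function
\[
x~\mapsto~\limsup_{\M\ni x'\to x,~\tau\downarrow0}|\nabla h_\tau(x')-g(x')|\qquad(x\in\M).
\]
Unless it vanishes off a set of smaller dimension, it exceeds some $\epsilon>0$ on an open subset of $\M$. But the positive definable function
\[
x~\mapsto~\sup\{t<1:|\nabla h_\tau(x)-g(x)|\le\epsilon\mbox{ for all }\tau<t\}
\]
is continuous at some point of that subset, which is a contradiction.

For (b), take a cell decomposition compatible with the graph of $Z$, and restrict to an open cell of the base. On each cell of the graph, the coordinate $q_i$ either equals a continuous function of $z,q_1,\ldots,q_{i-1}$, or ranges between two such functions. Interpolating affinely with the parameter $s_i$ in the second case defines $P$. After further subdivision of the base, Hardt's theorem trivializes the graph of $Z$ compatibly with the sections $0$ and $P(\cdot,0)$. A definable path between the corresponding points of the connected fiber gives $\gamma$. This proves the claim.

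\step{Step 2: a perturbation.}
Fix a triple $(\M,P,\gamma)$. For $s\in[-1,1]^k$, set
\[
p(z,\sigma,s)=\begin{cases}\gamma(z,\sigma)&(0\le\sigma\le1)\\ P\big(z,(\sigma-1)s\big)&(1\le\sigma<2).\end{cases}
\]
Choose a definable family of continuous functions $\chi_\rho\colon\R^{n-k}\to[0,1]$, for $0<\rho<1$, with compact supports in $U$, and equal to one on any given compact subset of $U$ once $\rho$ is small. Let $\beta\colon\R\to[0,1]$ be continuous and piecewise linear, equal to one on $[3,4]$ and to zero outside $[2,5]$. Let $\theta(\lambda)$ be the point of $[-1,1]$ nearest to $2\lambda-1$. For $\lambda\in\R^k$, define
\[
q(z,\lambda)~=~p\Big(z,\,(2-\rho)\chi_\rho(z)\beta(\lambda_1),\,\big(\theta(\lambda_j-j-2)\big)_{j=1}^k\Big),
\]
with $q=0$ for $z\notin U$. This map is bounded and uniformly continuous. It is independent of $\lambda_j$ when $\lambda_j$ is large, and $q_i$ depends only on $z,\lambda_1,\ldots,\lambda_i$. For $z\in U$, all the points
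\begin{equation}\label{points}
\big(\bar x,~g(\bar x)+J(z)q(z,\lambda)\big)
\end{equation}
lie in $\gph G$. Conversely, once $\rho$ is small, any given point of $\gph G$ over $\M$ has this form for one of the triples, with $\chi_\rho(z)=1$ and $\lambda$ in the box $\Lambda=\prod_j[j+2,j+3]$.

Fix a compact neighborhood $U'\subset U$ of the support of $\chi_\rho$. For small $\eta$, the regularization $q^\eta$ vanishes unless $z\in U'$ and $1\le\lambda_1\le6$. Using coordinates $x=(z,\phi(z)+y)$, define, for $0<\delta<1$,
\[
\psi(x)~=~\sum_{i=1}^kq_i^\eta\big(z,\lambda(y)\big)\,y_i,\qquad\mbox{where}\quad
\lambda_j(y)=\frac{\log|(y_j,\ldots,y_k)|}{\log\delta}.
\]
The value $\lambda_j=+\infty$ is harmless, since $q^\eta$ is eventually independent of $\lambda_j$. Extended by zero, $\psi$ is smooth on $\Rn$, and is supported in the {\em shell} $\{z\in U',~\delta^6\le|y|\le\delta\}$. Differentiating $\lambda(y)$ produces only terms with $j\le i$, for which $|y_i|\,|\nabla\lambda_j(y)|\le1/|\log\delta|$. For fixed $\rho$ and $\eta$, we deduce, uniformly on the shell,
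\begin{equation}\label{estimate}
\psi(x)=O(\delta),\qquad
\nabla\psi(x)~=~J(z)q^\eta\big(z,\lambda(y)\big)+O(1/|\log\delta|).
\end{equation}
Each $\lambda\in\Lambda$ has nondecreasing components, so it equals $\lambda(y)$ for some $y$ with $\delta^4\le|y|\le\delta^3$.

\step{Step 3: choosing parameters.}
Number the triples $l=1,2,\ldots,L$, and build $\psi_l$ from the $l$th triple, with $\delta^{7^l}$ in place of $\delta$. Since the logarithm is definable, the functions $u=h_\tau+\sum_l\psi_l$ form a definable family, with parameters $\rho,\eta,\tau,\delta$.

Given $t$, choose a finite set $F\subset\gph G$ that comes within $t/2$ of every point of $\gph G$ over $t^{-1}B$. Choose $\rho$ so that each point of $F$ over a cell of positive codimension has the form (\ref{points}), with $z\in U'$ and $\lambda\in\Lambda$. Next choose $\eta$, small as in Step 2, so that $|J(q^\eta-q)|\le t/8$ over each set $U'$. Then choose $\tau$ so that, on $t^{-1}B$, the function $h_\tau$ satisfies the first two inequalities for a $t$-approximation strictly. By (a), we can also require $|\nabla h_\tau-g|\le t/8$ at the points $\bar x$ with $z\in U'$, and at the base points of $F$.

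Finally, let $\delta$ be small. Shells around the same cell are disjoint because their radii do not overlap, and shells around different cells are disjoint because they shrink to disjoint compact sets. Off the shells, $u=h_\tau$. On a shell, by (\ref{estimate}) and the continuity of $\nabla h_\tau$, the point $(x,\nabla u(x))$ is within $t/2$ of the point (\ref{points}) with $\lambda=\lambda(y)$. On open cells we have $G=\{g\}$, and the shells miss the base points of $F$ there. Thus $u$ is a $t$-approximation.
\end{proof}

The proof uses the assumption $\partial f\subset G$ only to find some gradient limit inside $G$. For Clarke regular objectives, including smooth and convex ones, every gradient limit satisfies that assumption. Indeed, each $p\in\partial f(x)$ is then the gradient at $x$ of a smooth function $\varphi$ such that $f-\varphi$ has a strict local minimum at $x$, and suitable local minimizers of $f_t-\varphi$ converge to $x$. For such objectives, the theorem describes all the gradient limits.

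\section{Smoothing without the exponential}
By Miller's dichotomy \cite{miller1}, a structure in which the exponential is not definable is {\em polynomially bounded\/}: every definable function on $\R$ is eventually dominated by a power. In such a structure, every positive definable function $d(s,t)$ satisfies, for each $s$,
\begin{equation}\label{miller}
d(s,t)~\sim~c(s)\,t^{\alpha(s)}\quad\mbox{as }t\downarrow0,
\end{equation}
where $c(s)>0$ and the exponent $\alpha(s)$ takes only {\em finitely many} values \cite[Proposition 5.2]{miller2}. This rules out the slow variation across scales that we used above. The following notion captures the geometric consequence.

\begin{defn}
A point of a set $K\subset\Rn$ is a {\em peak} if it is a strict local maximizer over $K$ of some linear function.
\end{defn}

We begin with a relative of the Hartman--Nirenberg cylinder theorem \cite{hn}. The multiplier argument at the end is a standard device in variational bifurcation theory.

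\begin{lem}\label{complete}
Let $\Omega,D\subset\Rn$ be open, and let $v\colon\Omega\to D$ be definable, continuous, and locally a gradient. If $\gph v$ is closed in $\Rn\times D$, and the range $v(\Omega)$ is infinite, then some point of $v(\Omega)$ is not a peak of $v(\Omega)$.
\end{lem}

\begin{proof}
The range has dimension $k\ge1$, so it has a relatively open subset $\M$ that is a definable $C^2$ manifold of dimension $k$. Let $\Pi(p)$ be the orthogonal projection onto $T_\M(p)$. On the open set $v^{-1}(\M)$, consider the continuous map
\[
\Theta(x)~=~\big(v(x),\,\Pi(v(x))x\big).
\]
On a dense open subset, $v$ is smooth. There $Dv(x)$ is symmetric, with range in $T_\M(v(x))$, so it vanishes on $N_\M(v(x))$. The same is then true of $D\Theta(x)$, which therefore has rank at most $k$. Since closure preserves dimension, the whole range of $\Theta$ has dimension at most $k$. That range projects onto $\M$. After shrinking $\M$, we can assume that $\M$ is connected and that the range is a finite disjoint union of graphs of smooth tangent vector fields $\xi_j$ on $\M$.

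The graph of $v$ over $v^{-1}(\M)$ is a topological $n$-manifold, closed in $\Rn\times\M$. It lies in the union of the disjoint, closed, connected $n$-manifolds
\[
L_j~=~\{(x,p)\in\Rn\times\M:\Pi(p)x=\xi_j(p)\},
\]
and meets each of them. By invariance of domain, it contains $L_1$. Writing $\xi=\xi_1$, we have shown, for all $x\in\Rn$ and $p\in\M$,
\begin{equation}\label{leaf}
\Pi(p)x=\xi(p)\quad\Rightarrow\quad x\in\Omega\mbox{ and }v(x)=p.
\end{equation}

In particular, $v(\xi(p))=p$. Fix $p_0\in\M$, and write $v=\nabla u$ near $\xi(p_0)$. Near $p_0$, the function $u^*(p)=\ip{p}{\xi(p)}-u(\xi(p))$ on $\M$ has Riemannian gradient $\xi(p)$. Suppose that $p_0$ is a strict local maximizer of $\ip{\nu}{\cdot}$ over $\M$, so that $\Pi(p_0)\nu=0$. For small $\epsilon>0$, the points $p\in\M$ near $p_0$ with $\ip{\nu}{p_0-p}=\epsilon$ form a nonempty compact level set. This level set is regular, since a definable smooth function has finitely many critical values. Let $p_1$ maximize $\ip{\xi(p_0)}{\cdot}-u^*$ over it. Some Lagrange multiplier $\mu\in\R$ satisfies
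\[
\Pi(p_1)\big(\xi(p_0)+\mu\nu\big)~=~\xi(p_1).
\]
By (\ref{leaf}), the value of $v$ at $\xi(p_0)+\mu\nu$ is both $p_0$ and $p_1$. This contradiction shows that $p_0$ is not a peak.
\end{proof}

To produce such a map $v$, we magnify a smoothing at the finest scale on which its gradient varies, much as in Zalcman's lemma on normal families \cite{zalcman}. For use in the next section, we allow the gradients to be magnified too.

\begin{prop}\label{zoom}
In a polynomially bounded structure, let $K$ be a value of a gradient limit, and let $D$ be an open ball with center $a$. For small $t>0$, let $A_t$ be an invertible affine map of $\Rn$ with $A_tK\not\subset\cl D$, and let $H_t$ be a compact, relatively open subset of $A_tK\cap\cl D$, both depending definably on $t$. If the limit $E$ of the sets $H_t$ contains $a$, then some point of $E\cap D$ is not a peak of $E$.
\end{prop}

\begin{proof}
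Suppose $K=G(\bar x)$, for the smoothing $f_\tau$. The set $H'_t=(A_tK\cap\cl D)\setminus H_t$ is compact. Choose $\epsilon_t\in(0,t)$ definably so that $H_t+\epsilon_tB$ and $H'_t+\epsilon_tB$ are disjoint. Writing $A_tp=T_tp+b_t$, consider
\[
u_t(x)~=~R^{-1}f_\tau(\bar x+RT_t^Tx)+\ip{b_t}{x}.
\]
By (\ref{double}), taking first $R$ and then $\tau$ small makes both $\nabla u_t(B)$ and $\nabla u_t(tB)$ as close as we wish to $A_tK$. We can therefore choose $R$ and $\tau$, definably in $t$, so that
\begin{gather*}
\nabla u_t(B)\cap\cl D~\subset~(H_t\cup H'_t)+\epsilon_tB,\\
H_t~\subset~\nabla u_t(tB)+\epsilon_tB,\qquad\nabla u_t(tB)~\not\subset~\cl D.
\end{gather*}

Let $\varrho$ be the radius of $D$, and define $W(p)=(\varrho-|p-a|)^+(1,p)\in\R^{1+n}$. Set
\[
w_t(x)=\begin{cases}W(\nabla u_t(x))&\mbox{if }\nabla u_t(x)\in H_t+\epsilon_tB\\0&\mbox{otherwise,}\end{cases}
\qquad g_t(x)=(1-|x|)^+w_t(x).
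\]
The map $w_t$ is continuous on $B$, because the choice of case is locally constant where $\nabla u_t\in D$, and $W$ vanishes outside $D$. The maps $g_t$ are thus continuous, compactly supported, and uniformly bounded. For small $t$, the ball $tB$ contains a point where $g_t=0$ and a point where $|g_t|\ge\varrho/2$. Hence, for $0<s\le\varrho/2$,
\[
d(s,t)~=~\min\{|x-x'|:|g_t(x)-g_t(x')|\ge s\}~\in~(0,2t].
\]
This function is nondecreasing in $s$, so the exponent in (\ref{miller}) is monotone. Having finite range, it is constant on some interval $(0,s_0]$.

Let $r_t=d(s_0,t)$, and definably choose a pair $x_t,x'_t$ attaining this minimum. For each $s\le s_0$, the ratio $d(s,t)/r_t$ has a positive limit. Consequently the maps $x\mapsto g_t(x_t+r_tx)$ are asymptotically equicontinuous. They converge pointwise by monotonicity, and hence locally uniformly, to a continuous definable map. This map is not constant: its values at $0$ and at $\lim(x'_t-x_t)/r_t$ differ by at least $s_0$. Since $r_t\to0$, the factors $(1-|x_t+r_tx|)^+$ converge to a constant, which must be positive. Thus $w_t(x_t+r_t\,\cdot)$ also converges locally uniformly to a nonconstant continuous definable map $w$.

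Let $\Omega$ be the open set where the first component of $w$ is positive. Outside $\Omega$ we have $w=0$. On $\Omega$, dividing by the first component shows that the gradient fields $\nabla u_t(x_t+r_t\,\cdot)$ converge locally uniformly to a map $v\colon\Omega\to E\cap D$ with $w=W\circ v$. This map is definable, continuous, and locally a gradient. Its range is infinite, because that of $w$ is. If $x_i\to x$ and $v(x_i)\to p\in D$, then $w(x)=W(p)$, so $x\in\Omega$ and $v(x)=p$. Lemma \ref{complete} now gives a point of $v(\Omega)$ that is not a peak of $v(\Omega)$, and hence not a peak of $E$.
\end{proof}

\begin{thm}[Rigidity]\label{rigid}
In a polynomially bounded structure, let $K$ be a value of a gradient limit, other than a singleton. Then the points that are not peaks are dense in $K$. In particular, if $K$ has dimension one, then it is a finite union of line segments.
\end{thm}

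\begin{proof}
Apply Proposition \ref{zoom} to any small ball $D$ centered in $K$, with $A_t$ the identity and $H_t=K\cap\cl D$. A one-dimensional value consists of finitely many points and finitely many relatively open $C^2$ arcs. Points of nonzero curvature on these arcs form a relatively open set of peaks, so there are none.
\end{proof}

\begin{cor}[Dichotomy]
For any o-minimal structure and any dimension $n\ge2$, the following are equivalent.
\begin{enumerate}
\item[{\rm(i)}] The exponential function is definable.
\item[{\rm(ii)}] For every definable locally Lipschitz $f\colon\Rn\to\R$, each definable conservative field for $f$ that contains $\partial f$ and has connected values is a gradient limit.
\item[{\rm(iii)}] The field (\ref{circle}), for a circle $C\subset\Rn$ through zero, is a gradient limit.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem \ref{main} shows that (i) implies (ii), of which (iii) is a special case. Every point of a circle is a peak, so (iii) implies (i) by Theorem \ref{rigid} and Miller's dichotomy.
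\end{proof}

\section{Characterizing semi-algebraic limits in the plane}
We now work in the semi-algebraic structure, which is polynomially bounded. In the plane, Proposition \ref{zoom} detects every obstruction other than disconnectedness.

\begin{defn}
A compact semi-algebraic set $K\subset\R^2$ has a {\em thin horn} if, in some affine coordinates, it has a relatively open subset
\[
H~=~\{(s,r):0<s<s_0,~r_-(s)\le r\le r_+(s)\},
\]
where the functions $r_-\le r_+$ are continuous and semi-algebraic, and both are asymptotic to $s^\alpha$ as $s\downarrow0$, for the same exponent $\alpha>1$.
\end{defn}

We allow $r_-=r_+$, so a circle has thin horns. Of the sets (\ref{horns}), only the second has one.

\begin{thm}[Planar semi-algebraic gradient limits]
Let $f\colon\R^2\to\R$ be semi-algebraic and locally Lipschitz, and let $G$ be a semi-algebraic operator with $\partial f(x)\subset G(x)$ for all $x$. Then $G$ is the gradient limit of a semi-algebraic smoothing of $f$ if and only if it is a conservative field for $f$ whose values are connected and have no thin horns.
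\end{thm}

\begin{proof}
Suppose that a value $K$ of a gradient limit has a thin horn $H$. Let $A_t(s,r)=(s/t,r/t^\alpha)$, let $D$ be the disc of radius $1/2$ centered at $(1,1)$, and let $H_t=A_tH\cap\cl D$. For small $t$, this set is compact and relatively open in $A_tK\cap\cl D$, and $0\in A_tK\setminus\cl D$. The limit $E$ contains $(1,1)$ and lies on the strictly convex curve $r=s^\alpha$, so it consists of peaks. This contradicts Proposition \ref{zoom}. Together with Proposition \ref{necessary}, we obtain necessity.

For sufficiency, we first treat a single value: a nonempty compact connected semi-algebraic set $K$ with no thin horn. Call a set $E\subset K$ {\em accessible} from a point $a\in K$ if some semi-algebraic family contains, for each $\epsilon>0$, a smooth compactly supported function $u$ satisfying
\[
a+\nabla u(\R^2)~\subset~K+\epsilon B,\qquad E~\subset~a+\nabla u(\R^2)+\epsilon B.
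\]
We will show that $K$ is accessible from each of its points.

Accessibility is invariant under affine changes of coordinates for $K$. A finite union of sets accessible from $a$ is accessible from $a$: add translates with disjoint supports. Accessibility is also transitive. Indeed, if $u$ gives access from $a$ to $b$, with $a+\nabla u(x_0)$ near $b$, and $\tilde u$ gives access from $b$ to $E$, then $u+\delta\tilde u((\cdot-x_0)/\delta)$ gives access from $a$ to $E$ for small $\delta$.

\step{Step 1: segments.}
We use the basic corrugation of convex integration \cite{gromov}. Choose a semi-algebraic family of smooth piecewise quadratic functions $\kappa_\epsilon$ on $\R$, compactly supported in $(0,\infty)$, whose derivatives have range $[-\epsilon,1]$. For a continuous, compactly supported, semi-algebraic function $q$ on $\R$, the function
\begin{equation}\label{corrugation}
(z,y)~\mapsto~\delta\,q^\eta(z)\,\kappa_\epsilon(y/\delta)
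\end{equation}
has gradient $\big(O(\delta),\,q^\eta(z)\kappa'_\epsilon(y/\delta)\big)$. Add it to a smooth function $u$, taking $\epsilon$, $\eta$, and then $\delta$ small. Up to arbitrarily small errors, the effect on the graph of the gradient is to attach, over each point $(z,0)$, the segment from $\nabla u(z,0)$ to $\nabla u(z,0)+(0,q(z))$. The function is unchanged near the line $y=0$, so we can repeat the operation with another $q$ and a disjoint support. Taking $u=0$ and a tent function $q$ shows that every segment in $K$ is accessible from its endpoints.

\step{Step 2: curved spines.}
Fix a rational $\alpha>1$ and a number $c\in(0,1)$, and define
\[
S=\{(s,r):s\ge0,~|r-s^\alpha|\le cs^\alpha\},\qquad p(s)=(s,s^\alpha).
\]
For an integer $N$ with $|N|>\alpha$, each $x\ne0$ determines a unique $\sigma=\sigma(x)>0$ for which
\[
y~=~(\sigma^{1-N}x_1,\,\sigma^{\alpha-N}x_2)
\]
is a unit vector. Implicit differentiation gives
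\[
\nabla\ip{p(\sigma(x))}{x}~=~p(\sigma)+\frac{y_1+\alpha y_2}{N-y_1^2-\alpha y_2^2}\,(\sigma y_1,\sigma^\alpha y_2).
\]
This gradient lies in the rectangle
\[
Q(\sigma)=\Big\{\big((1+\theta_1)\sigma,(1+\theta_2)\sigma^\alpha\big):|\theta_1|,|\theta_2|\le\frac{1+\alpha}{|N|-\alpha}\Big\}.
\]
Fix $|N|$ so large that $Q(\sigma)\subset S\cap\{s\le2\sigma\}$ for all $\sigma>0$.

Given $0<\epsilon<s_1$, let $\hat\sigma(x)$ be the point of $[\epsilon,s_1]$ nearest to $\sigma(x)$. It is constant near the origin, to which we extend it continuously, and also near infinity. The function $\ip{p(\hat\sigma(x))}{x}$ is Lipschitz, and its Clarke subdifferential lies in the continuously varying convex set $Q(\hat\sigma(x))$. If $N>0$, its gradient is $p(s_1)$ near infinity and $p(\epsilon)$ near the origin. If $N<0$, the two are interchanged. Subtract the linear function at infinity, and regularize. This gives a semi-algebraic family of smooth compactly supported functions, with parameters $\epsilon$ and $\eta$.

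It follows that if $S\cap\{s\le2s_1\}\subset K$, then the points $0$ and $p(s_1)$ are accessible from each other. Moreover, when $N<0$, the resulting function $u$ has gradient arbitrarily close to $S\cap\{s\le2s_1\}$, and $\partial_1u(\cdot,0)$ takes all values in $[0,s_1-\epsilon]$.

\step{Step 3: neighborhoods.}
We can assume that $K$ is not a singleton. We claim that each $a\in K$ has a neighborhood in $K$ that is a finite union of {\em wedges}. By this we mean sets that have the form
\[
V~=~\{(s,r):0\le s\le2s_1,~r_-(s)\le r\le r_+(s)\}
\]
in suitable affine coordinates centered at $a$, where $r_\pm$ are continuous, semi-algebraic and zero at $0$, and where, over $[0,2s_1]$, the set $V$ contains either the axis $r=0$ or a spine $S$ as in Step 2.

Near $a$, the set $K\setminus\{a\}$ is either a punctured neighborhood or a finite disjoint union of relatively open sectors, each bounded by two semi-algebraic arcs, possibly equal. We can cut a neighborhood, or a sector of positive angle, along straight rays into acute sectors, each having a straight side. These are wedges. A sector of angle zero lies between graphs $r_-\le r_+$ over its tangent ray, both of order $o(s)$. If it does not contain that ray near $a$, then after a reflection we have $0<r_-\le r_+$, and $r_+$ is asymptotic to a multiple of $s^\alpha$ for some rational $\alpha>1$. Since there is no thin horn, $\lim r_-/r_+<1$. After rescaling $r$, the sector therefore contains a spine near $a$. This proves the claim.

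For each wedge $V$, there are compactly supported functions $u$, in one semi-algebraic family, whose gradients are arbitrarily close to $V$ and for which $\partial_1u(\cdot,0)$ covers $[0,s_1-\epsilon]$. For a spine, these come from Step 2. For the axis, use (\ref{corrugation}) with the variables interchanged, where $q$ is a tent function with maximum $q(0)=s_1$. Let $s(z)$ be the point of $[0,2s_1]$ nearest to $\partial_1u(z,0)$, and apply Step 1 with the two compactly supported functions
\[
q_\pm(z)~=~r_\pm(s(z))-\partial_2u(z,0).
\]
By uniform continuity of $r_\pm$, the attached segments stay close to $V$, and they approximately cover $V'=V\cap\{s\le s_1\}$. Thus $V'$ is accessible from $a$. Conversely, a vertical segment in $V$ joins any point of $V'$ to the axis or to the curve $p$, so $a$ is accessible from that point by Steps 1 and 2.

Mutual accessibility of points is therefore an equivalence relation on $K$ with open classes. Since $K$ is connected, there is only one class. By compactness, finitely many sets $V'$ cover $K$, so $K$ is accessible from each of its points.

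\step{Step 4: the field.}
Take $h_\tau$, $g$, and a partition satisfying (\ref{normal}) and property (a), as in the proof of Theorem \ref{main}. These did not require the exponential. On a one-dimensional cell, $Z(z)$ is an interval containing zero, and after refining the partition we can assume that its endpoints $e_\pm(z)$ are continuous. In the coordinates $(z,y)$ for that cell, add to $h_\tau$ the two corrugations (\ref{corrugation}) with $q=\chi_\rho e_\pm$. At each of the finitely many zero-dimensional cells $\{\bar x\}$, add $\delta u((\cdot-\bar x)/\delta)$, where $u$ gives access from $g(\bar x)$ to $G(\bar x)$.

These sums form one semi-algebraic family. Given $t$, choose the finite set $F$ and then $\rho$ as in Step 3 of the proof of Theorem \ref{main}, so that $\chi_\rho=1$ at the relevant base points. Next choose the accuracy parameters of the perturbations, then $\tau$, and finally the scales $\delta$, making the supports disjoint. On each support, $\nabla h_\tau$ is then as close as we wish to the value of $g$ at the corresponding point $\bar x$ of the cell, while the gradient of the perturbation stays close to $G(\bar x)-g(\bar x)$. When $\bar x$ is a base point of $F$, that gradient also approximately covers this set. Elsewhere the sum equals $h_\tau$. It is therefore a $t$-approximation, and the result follows.
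\end{proof}

\end{document}
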